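# A short proof of the Pareto limit of the random CRPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged scores say little about the tail of a probabilistic forecast. Taillardat, Fougères, Naveau and de Fondeville therefore proposed to examine the distribution of the Continuous Ranked Probability Score (CRPS). Their main result is that, given a large observation, the normalized score has the same generalized Pareto limit as the observation.

We give a short proof that takes nothing from extreme value theory except the definition of a domain of attraction. The proof also determines exactly when the statement holds. It is true for every forecast if the tail index is nonzero, and for the ideal and climatological forecasts whatever the index. It can fail for other forecasts when the index is zero, and a change of centering then restores it. The companion result on the expected weighted CRPS also receives a proof of a few lines.

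## 1. Introduction

A probabilistic forecast, given as a cumulative distribution function (cdf) $F$, is verified against the realization $y$ of a random variable $Y$ with cdf $G$. A standard tool for this comparison is the score

$$
\mathrm{CRPS}(F,y)=\int_{-\infty}^{\infty}\big(F(x)-\mathbf 1\{x\ge y\}\big)^2\,dx; \tag{1}
$$

see Gneiting and Raftery (2007). Replacing $dx$ by $w(x)\,dx$, with $w\ge0$ locally integrable, gives the weighted score wCRPS of Gneiting and Ranjan (2011), which can be aimed at large values.

Taillardat et al. (2019) showed that a forecast with the wrong tail can have a nearly optimal expected wCRPS. Brehmer and Strokorb (2019) extended this to general proper scoring rules; see Ólafsdóttir et al. (2024) for a discussion of the practical consequences. Responses to the problem include tail calibration (Allen et al., 2024) and the scoring of normalized upper order statistics (Bladt and Øhlenschlæger, 2026). The response of Taillardat et al. is an index motivated by a limit theorem for $\mathrm{CRPS}(F,Y)$ given that $Y$ is large. Their proof of that theorem is the only one we know. It quotes the asymptotics of the mean excess function in three tail regimes, turns them into a global affine bound, and estimates an error probability through a Pareto density.

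Here we use instead the slope of the score as a function of $y$. This slope is $2F(y)-1$, as noted for instance by Fissler et al. (2024, Section 5.3), and it tends to one. Above a high threshold, the score and the observation therefore have almost the same increments. It only remains to compare two deterministic centerings, which takes a geometric series.

Section 2 fixes the notation and treats the expected score. Section 3 states the main theorem and shows that the original statement needs a condition when the tail index is zero. Section 4 compares the arguments. The proofs are in Appendices A and B, which are independent of each other.

## 2. Tails and the expected (w)CRPS

### 2.1. Domains of attraction

Write $\overline G=1-G$ and $x_G=\sup\{x:G(x)<1\}$. The generalized Pareto law $H_\gamma$ has survival function

$$
\overline H_\gamma(x)=(1+\gamma x)_+^{-1/\gamma},\qquad x\ge0,
$$

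read as $e^{-x}$ for $\gamma=0$. We write $G\in\mathcal D(H_\gamma)$ if there is a positive auxiliary function $b$ such that, for all $x\ge0$,

$$
\frac{\overline G\{u+xb(u)\}}{\overline G(u)}\longrightarrow\overline H_\gamma(x),\qquad u\uparrow x_G. \tag{2}
$$

Equivalently, the law of $Z_u=(Y-u)/b(u)$ given $Y>u$ converges weakly to $H_\gamma$.

### 2.2. Nearly optimal forecasts with a prescribed tail

Two cdfs are *tail equivalent* if they share their upper endpoint and the ratio of their survival functions has a finite positive limit there. Taillardat et al. (2019, Section 2.2) state that, for any $\eta>0$, the inequality

$$
\big|\mathbb E\,\mathrm{wCRPS}(F,Y)-\mathbb E\,\mathrm{wCRPS}(G,Y)\big|\le\eta \tag{3}
$$

is met by a forecast $F$ that is not tail equivalent to $G$, and that the tail index of $F$ can be prescribed. The only obstruction is that the score of $F$ has to be finite. Call a cdf $K$ *admissible* if $\int_0^\infty\overline K^2w<\infty$.

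**Proposition 1.** *Suppose that $\mathbb E\,\mathrm{wCRPS}(G,Y)<\infty$, and let $\eta>0$ and $\xi\in\mathbb R$.*

*(a) Some $F$ that is not tail equivalent to $G$ satisfies (3).*

*(b) Some $F\in\mathcal D(H_\xi)$ satisfies (3) if and only if $\mathcal D(H_\xi)$ contains an admissible cdf. This is the case for all $\xi\le0$, and for all $\xi<2$ if $w$ is bounded.*

The obstruction does occur. For $\xi>0$, survival functions in $\mathcal D(H_\xi)$ are regularly varying with index $-1/\xi$ (de Haan and Ferreira, 2006, Section 1.2), so none is admissible when $w=1$ and $\xi>2$.

## 3. The tail of the random CRPS

### 3.1. The Pareto limit

Let $X$ have cdf $F$, and put $c_F=2\,\mathbb E\{XF(X)\}$. Taillardat et al. (2019, Section 3.2) assume that $F$ and $G$ are absolutely continuous with a common upper endpoint $x_*$, that $c_F$ is finite, and that $G\in\mathcal D(H_\gamma)$ with $\gamma<1$. They assert that

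$$
\mathbb P\left(\frac{\mathrm{CRPS}(F,Y)+c_F-u}{b(u)}>x\ \middle|\ Y>u\right)\longrightarrow\overline H_\gamma(x),\qquad u\uparrow x_*. \tag{4}
$$

Here $x\ge0$, since the expression $(1+\gamma x)^{-1/\gamma}$ exceeds one for negative $x$.

Their result has two forms. The conditional form is (4) for the forecast $F_\delta$ and the law $G_\delta$ of the observation in a fixed state $\Delta=\delta$ of the system. As $\delta$ is fixed, we omit it. The climatological form is (4) with $F=G$, together with the claim that $c_G$ can be dropped if $\gamma>0$.

Both forms are governed by the function

$$
r(u)=2\int_u^{\infty}\overline F(x)\,dx .
$$

**Theorem 1.** *Let $F$ and $G$ be continuous cdfs with a common upper endpoint $x_*\le\infty$. Suppose that $c_F$ is finite and that $G$ satisfies (2) for some $\gamma\in\mathbb R$. Let $u\uparrow x_*$.*

*(a) The law of $\{\mathrm{CRPS}(F,Y)-\mathrm{CRPS}(F,u)\}/b(u)$ given $Y>u$ converges weakly to $H_\gamma$.*

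*(b) Convergence (4) holds for all $x\ge0$ if and only if $r(u)/b(u)\to0$.*

*(c) Each of the following conditions implies (4):*

- *$\gamma\ne0$;*
- *$F=G$, or more generally $\overline F=O(\overline G^{\,p})$ at $x_*$ for some $p>0$;*
- *$\liminf b(u)>0$.*

*If $\gamma>0$, then (4) also holds with $c_F$ replaced by $0$.*

Part (c) contains the whole climatological form. It also contains the conditional form for every forecast when $\gamma\neq0$, and for the ideal forecast $F_\delta=G_\delta$ when $\gamma=0$. Part (b) decides all the remaining cases. Neither densities nor the restriction $\gamma<1$ are needed.

### 3.2. A counterexample with zero tail index

The original assumptions alone do not imply (4). For $x\ge0$, take

$$
\overline F(x)=e^{-x},\qquad \overline G(x)=\exp(1-e^{x}).
$$

Both laws are absolutely continuous, have infinite endpoint and belong to $\mathcal D(H_0)$. For $G$ one can take $b(u)=e^{-u}$, because

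$$
\frac{\overline G(u+xe^{-u})}{\overline G(u)}=\exp\big\{-e^{u}\big(e^{xe^{-u}}-1\big)\big\}\longrightarrow e^{-x}.
$$

Here $c_F=3/2$ and $\mathrm{CRPS}(F,y)+c_F=y+2e^{-y}$ for $y\ge0$, a strictly increasing function on $[\log2,\infty)$. Hence $Y>u\ge\log 2$ forces

$$
\mathrm{CRPS}(F,Y)+c_F-u>2e^{-u}=2b(u).
$$

At $x=2$, the left side of (4) equals $1$ for all large $u$, whereas the right side is $e^{-2}$.

## 4. Discussion

The proof of Theorem 1 consists of the two-sided bound (B.4), which gives the Pareto limit, and of Lemma 1, which compares $r$ with $b$. It replaces the three mean excess theorems, the global affine bound and the density approximation of Taillardat et al. (2019, Appendix E). The last of those steps is where the case $\gamma=0$ escapes. The length of an error interval must be small relative to $b(u)$, and $b(u)$ may itself tend to zero.

The correction does not affect the use that these authors make of their result. Their index takes as its reference the climatological form, which is always valid. In their Gamma–exponential benchmark, $G_\delta$ is exponential and $b$ is constant, so Theorem 1(c) applies to every forecaster. When conditional tails are lighter than exponential, the centering in Theorem 1(a) is the safer one, as it requires no comparison between the tails of $F$ and $G$.

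## Appendix A. Proof of Proposition 1

We splice a new tail onto $G$, as Taillardat et al. (2019) do, and give it a small mass, as Brehmer and Strokorb (2019) do with mixtures. Unlike a mixture, a splice can also make the tail lighter. Its cost is read from the classical formula (A.1).

Since $\mathbb E(F(x)-\mathbf 1\{x\ge Y\})^2=G(x)\overline G(x)+\{F(x)-G(x)\}^2$, Tonelli's theorem gives $\int G\overline Gw<\infty$ and

$$
\mathbb E\,\mathrm{wCRPS}(F,Y)-\mathbb E\,\mathrm{wCRPS}(G,Y)=\int(F-G)^2w. \tag{A.1}
$$

Choose $u<x_G$ with $\int_u^\infty\overline G^2w\le\eta/2$. This is possible by local integrability of $w$ if $x_G<\infty$, and because $\overline G^2\le G\overline G$ beyond the median otherwise. Let $K$ be admissible. If $x_K$ is finite, translate $K$ so that $x_K>u$. Choose $0<\varepsilon\le\overline G(u)$ with $\varepsilon^2\int_u^\infty\overline K^2w\le\eta/2$, and define a survival function by

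$$
\overline F=\overline G\ \text{ on }(-\infty,u),\qquad \overline F=\varepsilon\overline K\ \text{ on }[u,\infty).
$$

Then $(F-G)^2$ vanishes below $u$ and is at most $\overline G^2+\varepsilon^2\overline K^2$ above it, so (A.1) gives (3). Moreover $x_F=x_K$, and the ratio in (2) is the same for $F$ and $K$ near this endpoint.

For (a), take $K$ with a finite endpoint $x_K>u$ different from $x_G$. If $G$ has no atom at $x_G$, one can also keep the endpoint by taking $\overline K=\overline G^2$, so that $\overline F/\overline G\to0$.

For (b), take $K\in\mathcal D(H_\xi)$. Conversely, a forecast satisfying (3) has a finite score at some $y$, so it is itself admissible. Finally, $H_\xi\in\mathcal D(H_\xi)$ is admissible if $\xi<0$, or if $\xi<2$ and $w$ is bounded. For $\xi=0$ and any $w$, use $\overline K(x)=e^{1/x}$ for $x<0$, which has endpoint $0$ and satisfies (2) with $b(u)=u^2$. $\square$

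## Appendix B. Proof of Theorem 1

Throughout, $u\uparrow x_*$, and $Z_u$ and $D_u$ are considered under the conditional law given $Y>u$.

Let $M$ be the maximum of two independent copies of $X$. Its cdf is $F^2$, and $d(F^2)=2F\,dF$ by continuity, so $M$ is integrable with mean $c_F$. Since $\overline F\le1-F^2$, the function $r$ is finite. Both $r(u)$ and $\overline F(u)$ tend to $0$.

We first compare $r$ with $b$. The limit (B.1) below is the one behind the estimator of Pickands (1975), and summing over dyadic blocks is a standard device of regular variation.

**Lemma 1.** *Under any of the three conditions in Theorem 1(c), $r(u)=o(b(u))$. If $\gamma>0$, then $b(u)\to\infty$.*

*Proof of the lemma.* For $n\ge1$, choose $q_n$ with $\overline G(q_n)=2^{-n}$, so that $q_n\uparrow x_*$, and put $d_n=q_{n+1}-q_n>0$. For $t>1$, the unique solution of $\overline H_\gamma(x)=1/t$ is $h(t)=\int_1^ts^{\gamma-1}ds$.

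The variable $Z_{q_n}$ exceeds $d_n/b(q_n)$ with probability $1/2$, and exceeds $(d_n+d_{n+1})/b(q_n)$ with probability $1/4$. By (2), these two quantiles converge to $h(2)$ and $h(4)$. Hence

$$
\frac{d_{n+1}}{d_n}\longrightarrow\frac{h(4)-h(2)}{h(2)}=2^\gamma. \tag{B.1}
$$

Define $n=n(u)$ by $q_n\le u<q_{n+1}$. Then $\overline G(u+d_{n+1})/\overline G(u)\ge\overline G(q_{n+2})/\overline G(q_n)=1/4$. By (2) at $x=h(5)$, we eventually have $d_{n+1}<h(5)\,b(u)$. With (B.1), this gives

$$
d_n=O(b(u)). \tag{B.2}
$$

If $\gamma>0$, then $d_n\to\infty$ by (B.1), and so $b(u)\to\infty$. As $r(u)\to0$, this case and the case $\liminf b(u)>0$ are settled.

In the remaining cases, $\overline F=o(\overline G^{\,a})$ for some $a\ge0$ with $a>\gamma$: take $a=0$ if $\gamma<0$, and $a=p/2$ if $\gamma=0$. The ratio of consecutive terms of the sequence $2^{-ak}d_k$ tends to $2^{\gamma-a}<1$, so its sum over $k\ge n$ is $O(2^{-an}d_n)=O(d_n)$. Therefore

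$$
r(u)\le2\sum_{k\ge n}\overline F(q_k)\,d_k=o\Big(\sum_{k\ge n}2^{-ak}d_k\Big)=o(d_n),
$$

and (B.2) completes the proof. $\square$

*Proof of the theorem.* With $I=\mathbf 1\{x\ge y\}$, we have $(F-I)^2=(F^2-I)+2I\overline F$. By Fubini's theorem, the first term integrates to $\mathbb E\int(\mathbf 1\{x\ge M\}-I)\,dx=y-c_F$. This recovers the identity from which Taillardat et al. (2019) also start:

$$
\mathrm{CRPS}(F,y)+c_F=y+r(y). \tag{B.3}
$$

(a) Put $D_u=\{\mathrm{CRPS}(F,Y)-\mathrm{CRPS}(F,u)\}/b(u)$. By (B.3), its numerator is $\int_u^Y(1-2\overline F)$. Thus, on $\{Y>u\}$,

$$
\{1-2\overline F(u)\}\,Z_u\le D_u\le Z_u. \tag{B.4}
$$

Both bounds converge in law to $H_\gamma$, and hence so does $D_u$.

(b) By (B.3) at $y=u$, the normalized score in (4) equals $D_u+r(u)/b(u)$. If $r(u)/b(u)\to0$, then (4) follows from (a). Conversely, if (4) holds, the medians of $D_u$ and of $D_u+r(u)/b(u)$ both converge to the unique median of $H_\gamma$. Their difference $r(u)/b(u)$ then tends to $0$.

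(c) Combine (b) with Lemma 1. If $\gamma>0$, then $c_F/b(u)\to0$, so $c_F$ can be dropped. $\square$
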